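# Sharp Structure-Agnostic Lower Bounds When the Outcome Likelihood Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a linear functional of a generalized regression can be estimated from black-box nuisance estimates when the outcome follows a known exponential family. Without this knowledge, Jin and Syrgkanis (2025) showed that a non-affine score adds $\epsilon_\gamma^2$ to the doubly robust rate $\epsilon_\gamma\epsilon_\alpha+n^{-1/2}$. We determine how much of this term survives inside the family, in the worst case over the nuisance estimates. All of it survives if and only if the support of the outcome satisfies Müntz's condition $\sum_y(1+|y|)^{-1}<\infty$. None survives if and only if the outcome has finite Fisher information for location. Count regression lies strictly between these cases, and we find its minimax risk up to constants. For Poisson outcomes the best possible gain is subpolynomial. For negative binomial outcomes it is a power of $\sqrt n\epsilon_\gamma^2$, whose exponent is a harmonic measure and can be any number in $(0,1)$. If the conditional mean may approach zero, the gain in both models is exactly an iterated logarithm.

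## 1 Introduction

Suppose we observe i.i.d. pairs $(Z_i,Y_i)_{i\le n}$ from $P$ and, independently, i.i.d. covariates $(Z_i')_{i\le n}$ from $Q$. The outcome follows a known natural exponential family:
$$
Y\mid Z\sim F_{\gamma(Z)},\qquad F_\theta(dy)=e^{\theta y-\kappa(\theta)}H(dy).\tag{1}
$$
Here $\gamma$ is an arbitrary measurable function with values in an interval $\Theta$. The target is
$$
\chi(P,Q)=\mathbb E_Q[m(Z,\gamma)]=\mathbb E_P[\alpha(Z)\gamma(Z)],
$$
where $m$ is linear in $\gamma$ and $\alpha$ is its Riesz representer. Every result below holds for both of the following examples.

**Example 1.1 (Covariate shift).** Take $Z=X$, $m(x,\gamma)=\gamma(x)$ and any $Q\ll P_Z$. Then $\alpha=dQ/dP_Z$.

**Example 1.2 (Treatment contrast).** Take $Z=(D,X)$ with $D$ binary, $Q=P_Z$ and $m(z,\gamma)=\gamma(1,x)-\gamma(0,x)$. Then $\alpha=d/\pi(x)-(1-d)/(1-\pi(x))$, where $\pi\in(0,1)$ is the propensity score. The target is the average log-odds difference for binary $Y$ and the average log rate ratio for Poisson $Y$.

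The function $\gamma$ is a generalized regression with score
$$
\rho(y,t)=\frac{y-\kappa'(t)}{\kappa''(t)},
$$
which is affine in $t$ only for the Gaussian family. Given estimates $\hat\gamma,\hat\alpha$ with $L^2$ errors $\epsilon_\gamma,\epsilon_\alpha$, first-order debiasing (Chernozhukov et al., 2021) has error of order at most
$$
\epsilon_\gamma\epsilon_\alpha+\epsilon_\gamma^2+n^{-1/2}.\tag{2}
$$
Jin and Syrgkanis (2025, Theorem 6.2) proved a matching lower bound for a broad class of non-affine problems, in the structure-agnostic framework of Balakrishnan et al. (2023). The curvature term $\epsilon_\gamma^2$ is present even in a randomized trial, where $\epsilon_\alpha=0$.

Their proof needs a convex set of conditional outcome laws. It covers (1) only when $Y$ takes two values. This leaves open whether the curvature term is a real obstacle in Poisson, negative binomial or gamma regression, or only the cost of ignoring the likelihood.

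Earlier work suggests that a likelihood could help. Bonhomme et al. (2024) use one to build moments that are orthogonal to any fixed order, and Beyhum et al. (2026) approximately invert one to estimate average effects in panels. Higher-order remainders, however, involve higher moments of $\hat\gamma-\gamma$, and an $L^2$ guarantee does not make these smaller than $\epsilon_\gamma^2$. Chernozhukov and Shi (2026) reduce curvature bias without a likelihood, when a learned subspace captures the regression error. In the structure-agnostic literature, Jin et al. (2025) study the effect of the treatment noise, and Gu et al. (2026) and Hu and Simchi-Levi (2026) refine the error model for partially linear regression. To our knowledge, no lower bound on the curvature term was known in (1) for non-binary outcomes.

**Contributions.** We characterize the families for which (2) is optimal, and those for which its middle term can be deleted. The standard unbounded count models belong to neither class. For them we prove new lower bounds and construct estimators that match these up to constants. In particular, the two regimes of Jin and Syrgkanis are the endpoints of a continuum of minimax exponents.

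**Techniques and their origins.** We pair nearly unbiased estimators with pairs of nearly indistinguishable priors, following Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2016). Polyanskiy and Wu (2019) explain this pairing by convex duality. They and Polyanskiy et al. (2017) also use complex analysis to compute minimax exponents. Roueff and Rydén (2005) study the related problem of estimating a mixing density from counts. We further borrow the unbiasedness criterion of Barankin (1949), the Stein identity of Hudson (1978), the entire-function approach to Müntz's theorem (Luxemburg and Korevaar, 1971), and contour interpolation as in Walsh (1935). The step specific to our problem is to construct, from one conformal map, both a least favorable pair of priors and an estimator whose bias vanishes to second order at $\hat\gamma$.

### 1.1 Notation

The covariate $X$ is Euclidean. The measure $H$ is not a point mass, and $S$ is its support. Except in Theorem 5.3, $\Theta=[\theta_0,\theta_1]$ is a nondegenerate compact interval in the interior of $\{\kappa<\infty\}$. We write $\mathbb E_\theta$ for expectation under $F_\theta$ and put $a=e^{\theta_0}$, $b=e^{\theta_1}$.

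Throughout, $n^{-1/2}\le\epsilon_\gamma\le1$ and $0\le\epsilon_\alpha\le1$. We set
$$
\mathrm{DR}_n=\epsilon_\gamma\epsilon_\alpha+n^{-1/2},\qquad T=\max\{16,\sqrt n\,\epsilon_\gamma^2\}.
$$
The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $(n,\epsilon_\gamma,\epsilon_\alpha)$.

## 2 Overview of the results

### 2.1 The minimax problem and its rates

As in Jin and Syrgkanis (2025), we center the problem at an *anchor* $(\hat P,\hat Q)$ in the model, whose nuisance functions are $\hat\gamma$ and $\hat\alpha$. The following assumption is always in force.

**Assumption 2.1 (Regular anchor).** Under $\hat P$ the law of $X$ has no atoms. For a constant $A$, we have $|\hat\gamma|\le A$ and $1/A\le|\hat\alpha|\le A$ everywhere.

Let $\mathcal M$ be the set of pairs $(P,Q)$ in the chosen example that satisfy (1) and
$$
\|\gamma-\hat\gamma\|_{L^2(P)}\le\epsilon_\gamma,\qquad \|\alpha-\hat\alpha\|_{L^2(P)}\le\epsilon_\alpha .
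$$
The minimax risk is
$$
\mathfrak M_n=\inf_{\hat\chi}\sup_{(P,Q)\in\mathcal M}\mathbb E|\hat\chi-\chi(P,Q)|.
$$

**Definition 2.1 (Saturated anchor).** An anchor is *saturated* if $\hat\gamma(Z)$ takes each of the values $\theta_0,\theta_1$ with positive $\hat P$-probability.

This typically happens when a learner's output is clipped to $\Theta$. Our upper bounds are uniform over regular anchors. A rate proved for saturated anchors is therefore also the worst-case rate over anchors.

**Theorem 2.1 (Informal).** *In the worst case over anchors, $\mathfrak M_n$ has the order of $\mathrm{DR}_n$ plus the following term.*

| Outcome family | Curvature term | Theorem |
|---|---|---|
| $\sum_{y\in S}(1+\lvert y\rvert)^{-1}<\infty$ | $\epsilon_\gamma^2$ | 5.1(a) |
| Poisson or negative binomial, mean may approach $0$ | $\epsilon_\gamma^2/\log\log T$ | 5.3 |
| Poisson, compact $\Theta$ | $\epsilon_\gamma^2\,T^{-(c+o(1))/\log\log T}$ | 3.1 |
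| Negative binomial with shape $r$, compact $\Theta$ | $\epsilon_\gamma^2\,T^{-\omega}(\log T)^{-1-\omega(r-1)/2}$ | 5.2 |
| Finite Fisher information | $0$ | 5.1(b) |

### 2.2 Why a different construction is needed

Jin and Syrgkanis perturb the anchor along line segments $\hat P+tG$. If $S$ has at least three points, any three distinct $F_\theta$ are linearly independent. Hence $\gamma$ is constant along every segment contained in (1). The second derivatives of $\chi$ along feasible directions then vanish, and their Assumption 5.5 fails.

We instead move $\gamma$ by a large amount on a small random set of covariates, and we do so under both hypotheses. Each conditional law stays in the family. The two distributions of the new values of $\gamma$ are chosen to give almost the same mixture of outcomes.

## 3 The limits of likelihood-based debiasing: the Poisson case

For Poisson outcomes, $\gamma$ is the logarithm of the conditional mean, and the mean lies in $[a,b]$. Define
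$$
q=\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},\qquad
k_*=\min\Big\{k\ge1:\ k!\Big(\frac{16b}{(b-a)^2}\Big)^k\ge T^2\Big\}.
$$

**Theorem 3.1 (Minimax rate for Poisson regression).** *For every saturated anchor,*
$$
\mathfrak M_n\asymp \mathrm{DR}_n+\epsilon_\gamma^2\,\frac{q^{-k_*}}{k_*}.
$$

The proof is in Appendix C. By Stirling's formula, $k_*\sim2\log T/\log\log T$. The curvature term can thus be reduced by a diverging factor, but no estimator reduces it by a power of $n$.

## 4 General error rates of likelihood-based estimators

For a measurable function $U(t,y)$, consider
$$
\hat\chi_U=\frac1n\sum_{i=1}^n m(Z_i',\hat\gamma)+\frac1n\sum_{i=1}^n\hat\alpha(Z_i)\big\{U(\hat\gamma(Z_i),Y_i)-\hat\gamma(Z_i)\big\}.
$$

**Proposition 4.1 (Generic upper bound).** *Suppose that for all $\theta\in\Theta$ and all $t$ in the range of $\hat\gamma$,*
$$
|\mathbb E_\theta U(t,Y)-\theta|\le\delta(\theta-t)^2,\qquad \mathbb E_\theta U(t,Y)^2\le B^2 .
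$$
*Then $\sup_{\mathcal M}\mathbb E|\hat\chi_U-\chi|\le\epsilon_\gamma\epsilon_\alpha+A\delta\epsilon_\gamma^2+C(1+B)n^{-1/2}$.*

*Proof.* The variance is at most $C(1+B)^2/n$. By the Riesz identity, the bias equals
$$
\mathbb E_P[(\hat\alpha-\alpha)(\gamma-\hat\gamma)]+\mathbb E_P[\hat\alpha\{U(\hat\gamma,Y)-\gamma\}].
$$
Apply Cauchy–Schwarz to the first term and condition on $Z$ in the second. ∎

First-order debiasing is the choice $U=t+\rho(y,t)$. By Taylor's theorem it has $\delta,B=O(1)$. Together with Lemma A.2, this gives
$$
\mathrm{DR}_n\lesssim\mathfrak M_n\lesssim\mathrm{DR}_n+\epsilon_\gamma^2.\tag{3}
$$
When $T$ is bounded, all our rate formulas follow from (3). In their proofs we therefore assume that $T=\sqrt n\epsilon_\gamma^2$ is large.

## 5 The limits of likelihood-based debiasing: the general case

### 5.1 Main results

A distribution has *finite Fisher information* if it has a locally absolutely continuous Lebesgue density $f$ on $\mathbb R$ with $\int_{f>0}f'^2/f<\infty$.

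**Theorem 5.1 (The two extreme regimes).**

*(a) For every anchor, $\mathfrak M_n\asymp\mathrm{DR}_n+\epsilon_\gamma^2$ if and only if $\sum_{y\in S}(1+|y|)^{-1}<\infty$. Otherwise $\mathfrak M_n\le\epsilon_\gamma\epsilon_\alpha+o(\epsilon_\gamma^2)$ as $T\to\infty$.*

*(b) If $F_{\theta_0}$ and $F_{\theta_1}$ have finite Fisher information, then $\mathfrak M_n\asymp\mathrm{DR}_n$ for every anchor. Otherwise, for every saturated anchor, $\sqrt n\,\mathfrak M_n\to\infty$ as $T\to\infty$, even when $\epsilon_\alpha=0$.*

Thus for every discrete outcome, worst-case root-$n$ estimation still requires $\epsilon_\gamma=O(n^{-1/4})$.

We call (1) a *count family* if $H$ is carried by the nonnegative integers and gives each of them a mass $h_y>0$.

**Theorem 5.2 (Counts with exponential tails).** *Consider a count family with $h_y\asymp(1+y)^{r-1}R^{-y}$, where $r\in\mathbb R$ and $b<R<\infty$. Let $\omega$ be the probability that planar Brownian motion started at $0$ reaches the circle of radius $\sqrt{bR}$ before the segment $[a,b]$. For every saturated anchor,*
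$$
\mathfrak M_n\asymp\mathrm{DR}_n+\epsilon_\gamma^2\,T^{-\omega}(\log T)^{-1-\omega(r-1)/2}.
$$
*With $p(x)=(a-x)(b-x)(R-x)(bR/a-x)$, the exponent is*
$$
\omega=\int_0^a\frac{dx}{\sqrt{p(x)}}\bigg/\int_{-\sqrt{bR}}^a\frac{dx}{\sqrt{p(x)}}.\tag{4}
$$
*It takes every value in $(0,1)$ as $a$ ranges over $(0,b)$.*

For $\epsilon_\gamma\ge n^{-1/4}$, the new term is $(\epsilon_\gamma^2)^{1-\omega}(n^{-1/2})^\omega$ up to the logarithmic factor. The exponent tends to zero with $a$. The next theorem treats the limiting case.

**Theorem 5.3 (Counts with arbitrarily small means).** *Consider a count family with $h_y\ge\exp\{-C(1+y)^C\}$. Let $\Theta=(-\infty,\theta_1]$, with $\theta_1$ in the interior of $\{\kappa<\infty\}$. For every anchor,*
$$
\mathfrak M_n\asymp\mathrm{DR}_n+\frac{\epsilon_\gamma^2}{\log\log T}.
$$

The proofs are in Appendices D, E and F.

**Remark 5.1.** Without saturation, the lower bounds of Theorems 3.1 and 5.2 hold with $b$ replaced by any $b'\in(a,b]$ such that $\hat P(e^{\hat\gamma(Z)}\ge b')>0$. This follows by running the same proofs on $[a,b']$ and using (6) at $t\ge\log b'$.

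### 5.2 Outline of the proofs

For a finite signed measure $\sigma$ on $\Theta$, write
$$
F_\sigma=\int F_\theta\,\sigma(d\theta),\qquad \|\sigma\|_t=\|dF_\sigma/dF_t\|_{L^2(F_t)}.
$$
All our lower bounds on the curvature term come from the next statement, proved in Appendix A.

**Proposition 5.1 (Generic lower bound).** *Let $\mathcal B$ be a set of covariates with $\hat P_Z(\mathcal B)>0$. Suppose $\sigma$ has compact support in $\Theta$, that $\int(1+\theta^2)\,d|\sigma|\le V$, and that $\|\sigma\|_t\le1/L$ for all $t\in\hat\gamma(\mathcal B)$, where $0<L\le\infty$. Then, for a constant $c>0$ that does not depend on $\sigma,V,L$,*
$$
\mathfrak M_n\ge c\,\Big|\int\theta\,d\sigma\Big|\,\min\Big\{\frac{\epsilon_\gamma^2}{V},\frac L{\sqrt n}\Big\}.
$$

Müntz's condition yields a $\sigma$ with $F_\sigma=0$ and $\int\theta\,d\sigma\ne0$. Finite Fisher information yields an exactly unbiased $U$.

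For counts, the mean of $U$ is a ratio of power series in $\lambda=e^\theta$, whereas $\theta=\log\lambda$ has a branch point at $0$. The rate is set by the conformal distance from $[a,b]$ to that point.

## 6 Instantiating the bounds

### 6.1 Binomial regression

The support is finite, so Theorem 5.1(a) shows that (2) is optimal for any fixed number of trials. With one trial, this is the log-odds rate of Jin and Syrgkanis (2025, Theorem 7.7). Here it also holds for $\epsilon_\alpha=0$ and at the anchor $\hat\gamma\equiv0$, where their curvature condition fails.

### 6.2 Gamma and inverse Gaussian regression

With known shape, the inverse Gaussian family has finite Fisher information. The gamma family has it exactly when the shape exceeds $2$. In these cases the doubly robust rate is attainable although the score is not affine. Exponential outcomes belong to neither extreme regime.

### 6.3 Negative binomial regression

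With known shape $r>0$ we have $h_y=\binom{y+r-1}{y}$ and $R=1$, so Theorems 5.2 and 5.3 apply.

The same rates hold for the usual log link, that is, when $\gamma$ is replaced in the target by the log mean $\gamma+\psi(\gamma)$, with $\psi(\theta)=\log r-\log(1-e^\theta)$. To see this, differentiate $\sum_y h_y\lambda^y=(1-\lambda)^{-r}$ in $r$. This shows that $\log r+\sum_{0\le j<Y}(r+j)^{-1}$ is unbiased for $\psi(\theta)$. It has bounded variance and $\psi$ is Lipschitz on $\Theta$. The argument of Proposition 4.1 therefore estimates the difference of the two targets with error $O(\mathrm{DR}_n)$. Since $\psi$ is increasing, the proof of Lemma A.2 bounds both risks below by $c\,\mathrm{DR}_n$. The two risks thus have the same order.

## 7 Conclusion

When the outcome family is known, the curvature term is governed by the support and smoothness of that family. For Poisson counts, the rate of Jin and Syrgkanis can be improved only by a subpolynomial factor. For negative binomial counts, every exponent between their two regimes occurs.

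Two questions remain. We have not determined the exact local rates in Theorems 3.1 and 5.2 when $\hat\gamma$ stays away from $\theta_1$. Also, our count estimators use $\epsilon_\gamma$ to choose their degree, and we do not address adaptation to it.

# Appendix

## A Fuzzy hypotheses on fine partitions

We use a simple form of the partition argument of Robins et al. (2009).

**Lemma A.1.** *Fix $n,\epsilon_\gamma,\epsilon_\alpha$. For each $J$, consider two priors on the model, indexed by $\pm$. Each is generated by independent labels attached to $J$ disjoint cells of the covariate space. Let $\bar P_\pm,\bar Q_\pm$ be the prior averages of $P,Q$. Assume the following.*

1. *Each cell has probability $O(1/J)$ under $P$ and $Q$. Their densities depend on the $j$th label alone in cell $j$, and on no label outside the cells.*
2. *As $J\to\infty$, the prior probability of $\mathcal M$ tends to $1$ and the prior variance of $\chi$ tends to $0$.*
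3. *The prior means of $\chi$ differ by at least $s$, and the two laws $\bar P_\pm^{\otimes n}\otimes\bar Q_\pm^{\otimes n}$ are within total variation distance $1/2$.*

*Then $\mathfrak M_n\ge s/20$.*

*Proof.* On the event that no two of the $2n$ covariates share a cell, the mixture density of the data equals the density of $\bar P_\pm^{\otimes n}\otimes\bar Q_\pm^{\otimes n}$. The complementary event has probability $O(n^2/J)$. The two mixtures are therefore within total variation distance $1/2+o(1)$.

Consider the test that selects the prior mean nearest to $\hat\chi$. Under one of the priors it errs with probability at least $1/4-o(1)$. When it errs, $\hat\chi$ is at least $s/2$ from that prior mean. By condition 2, for large $J$ we have both $(P,Q)\in\mathcal M$ and $|\hat\chi-\chi|\ge s/4$ with probability at least $1/5$. ∎

**Lemma A.2.** *For every anchor, $\mathfrak M_n\gtrsim\mathrm{DR}_n$.*

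*Proof.* In Example 1.1 let $\nu=\hat Q$. In Example 1.2 let $\nu=\hat P(X\in\cdot,\,D=0)$, and apply all changes of $\gamma$ to $\gamma(1,\cdot)$ only. In both cases $\nu\le\hat Q_X\le A\nu$ and $\hat P_X\le A\nu$.

There are a sign $v$ and a set $\mathcal B$ of values of $X$, with $\nu(\mathcal B)\ge1/(2A)$, on which $\hat\gamma$ can move a fixed distance in direction $v$ without leaving $\Theta$. Let $c$ be small.

Adding $cvn^{-1/2}1_{\mathcal B}$ to $\hat\gamma$ gives a pair in $\mathcal M$. It changes $\chi$ by at least $c\,n^{-1/2}/(2A)$, and the Kullback–Leibler divergence of the data from the anchor is $O(c^2)$. The two-point bound gives $\mathfrak M_n\gtrsim n^{-1/2}$.

Next split $\mathcal B$ into $2J$ sets of equal $\nu$-measure and pair them into $J$ cells. Let $\Delta$ equal $\xi_j$ and $-\xi_j$ on the two halves of cell $j$, and $0$ off $\mathcal B$, where the $\xi_j$ are independent uniform signs. Under prior $\pm$:

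- add $cv\epsilon_\gamma(1_{\mathcal B}+\Delta)/2$ to $\hat\gamma$;
- replace $\nu$ by $(1\pm c\epsilon_\alpha\Delta)\nu$.

The second step changes $Q$ in Example 1.1, and the control part of $P_Z=Q$ in Example 1.2. It preserves total mass and gives $|\alpha-\hat\alpha|\le Cc\epsilon_\alpha$. Hence all these pairs lie in $\mathcal M$.

The density of a single observation involves at most one of the two perturbations, and $\mathbb E\Delta=0$. Thus $\bar P_+=\bar P_-$ and $\bar Q_+=\bar Q_-$. The prior variance of $\chi$ is $O(1/J)$. Since $\Delta^2=1_{\mathcal B}$, its prior means differ by $c^2\epsilon_\gamma\epsilon_\alpha\nu(\mathcal B)$. Apply Lemma A.1. ∎

**Proof of Proposition 5.1.** After discarding at most half of the mass of $\mathcal B$, assume that $\hat\alpha$ has one sign on it. Split $\mathcal B$ into $J$ cells of equal $\hat P_Z$-measure. Write the Jordan decomposition as $\sigma=\sigma_+-\sigma_-$, and set
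$$
w=c_1\min\{\epsilon_\gamma^2/V,\ L/\sqrt n\}
$$
with $c_1\le1/2$ small.

Keep $\hat P_Z$ and $\hat Q$, so that $\alpha=\hat\alpha$. Under prior $\pm$, treat the cells independently. With probability $1-w\sigma_\pm(\Theta)\ge1/2$, keep $\gamma=\hat\gamma$ on the cell. Otherwise set $\gamma$ equal to a constant drawn from the normalized $\sigma_\pm$.

The prior mean of $\|\gamma-\hat\gamma\|^2_{L^2(P)}$ is at most $CwV\le\epsilon_\gamma^2/2$. This quantity and $\chi$ both have prior variance $O(1/J)$. So conditions 1 and 2 of Lemma A.1 hold.

Let $z\in\mathcal B$ and $t=\hat\gamma(z)$. The two averaged conditional laws at $z$ are each at least $F_t/2$, and they differ by $w\{F_\sigma-\sigma(\Theta)F_t\}$. Under $F_t$, the mean of $dF_\sigma/dF_t$ is $\sigma(\Theta)$. It follows that $|\sigma(\Theta)|\le1/L$, and that the chi-squared divergence between $\bar P_+$ and $\bar P_-$ is at most $2w^2/L^2\le2c_1^2/n$. For small $c_1$ this gives the total variation bound in condition 3.

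The prior means of $\chi$ differ by
$$
w\,\Big|\int_{\mathcal B}\hat\alpha\Big\{\int\theta\,d\sigma-\hat\gamma\,\sigma(\Theta)\Big\}d\hat P_Z\Big|\ \ge\ cw\Big|\int\theta\,d\sigma\Big|-Cn^{-1/2}.
$$
Lemmas A.1 and A.2 now give $w|\int\theta\,d\sigma|\lesssim\mathfrak M_n+n^{-1/2}\lesssim\mathfrak M_n$. ∎

## B Technical lemmas for count families

Write $\lambda=e^\theta$ and $M(\lambda)=\sum_yh_y\lambda^y$. For a real power series $f=\sum_yf_y\lambda^y$ with radius of convergence above $b$, the statistic $U(y)=f_y/h_y$ satisfies
$$
\mathbb E_\theta U=\frac{f(\lambda)}{M(\lambda)},\qquad \mathbb E_\theta U^2\le\frac1{h_0}\sum_y\frac{f_y^2b^y}{h_y}.\tag{5}
$$
For a compactly supported signed measure $\tau$ on $e^\Theta$, let $\tau_y=\int\lambda^y\,d\tau$, and let $\sigma$ be the image of $M\,d\tau$ under the logarithm. Then $F_\sigma\{y\}=h_y\tau_y$, so
$$
\int\theta\,d\sigma=\int M(\lambda)\log\lambda\,d\tau,\qquad \|\sigma\|_t^2\le M(b)\sum_yh_y\tau_y^2e^{-ty}.\tag{6}
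$$

Let $E=[a,b]$ and $\Omega=\{|\lambda|<\varrho\}$, where $b<\varrho\le\infty$. Let $\Phi$ map $\Omega\setminus E$ conformally onto an annulus $\{1<|w|<K\}$, with $|\Phi|\to1$ at $E$. Here $K=\infty$ when $\varrho=\infty$. We use three standard properties.

- The map is unique up to rotation, so we may normalize it to satisfy $\Phi(\bar\lambda)=\overline{\Phi(\lambda)}$.
- It is then real on $(-\varrho,a)$ and $\Phi'\ne0$, so $|\Phi|$ has a strictly negative derivative there.
- If $\varrho<\infty$, reflection in the circle extends $\Phi$ analytically to a slightly larger closed disk, of radius $\varrho_2$, with $|\Phi|>K$ for $\varrho<|\lambda|\le\varrho_2$.

Put
$$
q=|\Phi(0)|>1,\qquad\delta_k=q^{-k}/k.
$$

**Lemma B.1 (Matching approximants and measures).** *Let $G$ be analytic in $\Omega$ and real on the real axis, with $G(0)>0$. Put $g=G\log$, using the principal branch. There is $\varrho_1\in(b,\varrho)$ such that the following hold for all large $k$.*

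*(i) For each $s\in E$ there is a real power series $f$, with coefficients continuous in $s$, such that*
$$
|f(\lambda)-g(\lambda)|\le C\delta_k(\lambda-s)^2\quad(\lambda\in E),\qquad
|f(\lambda)|\le C\delta_k(1+|\lambda|)|\Phi(\lambda)|^k\quad(|\lambda|\ge\varrho_1).
$$
*The series converges, and the second bound holds, on the whole plane if $\varrho=\infty$ and up to $|\lambda|=\varrho_2$ otherwise.*

*(ii) There is a real signed measure $\tau$ on $E$, of total variation at most $b-a$, such that $|\int g\,d\tau|\ge c\delta_k$. For $\phi$ analytic near $E$, it satisfies*
$$
\int\phi\,d\tau=\frac1{2\pi i}\oint_{\Gamma_0}\phi(\zeta)\Phi(\zeta)^{-k}d\zeta,\tag{7}
$$
*where $\Gamma_0$ is a positively oriented contour closely surrounding $E$.*

*Proof.* Fix $\eta\in(0,\varrho)$ with $G>0$ on $[-\eta,0]$, and put $q'=|\Phi(-\eta)|>q$. The level curve $\Gamma=\{|\Phi|=q'\}$ surrounds $E$ and $0$, and meets the negative axis only at $-\eta$. Choose $\varrho_1$ so that $\Gamma\subset\{|\lambda|<\varrho_1\}$.

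The logarithm jumps by $2\pi i$ across the negative axis. Hence, for $\psi$ analytic in $\Omega\setminus E$,
$$
\frac1{2\pi i}\oint_{\Gamma_0}\psi g\,d\zeta=\int_{-\eta}^0\psi G\,dx+\frac1{2\pi i}\oint_\Gamma\psi g\,d\zeta.\tag{8}
$$
The derivative of $\log|\Phi|$ lies between two negative constants on $[-\eta,0]$. Therefore
$$
\int_{-\eta}^0|\Phi|^{-k}dx\asymp\delta_k,\qquad \sup_\Gamma|\Phi|^{-k}=q'^{-k}=o(\delta_k).\tag{9}
$$

*Part (ii).* Shrinking $\Gamma_0$ to $E$ bounds the right side of (7) by $(b-a)\pi^{-1}\sup_E|\phi|$. By the Weierstrass and Riesz theorems it defines a measure on $E$, which is real by symmetry. Take $\psi=\Phi^{-k}$ in (8). The function $G\Phi^{-k}$ has one sign on $[-\eta,0]$, so (9) gives $|\int g\,d\tau|\asymp\delta_k$.

*Part (i).* The imaginary part of $\Psi=\Phi^k+\Phi^{-k}$ tends to zero at $E$. By reflection and symmetry, $\Psi$ extends analytically across $(a,b)$. It is bounded near $a$ and $b$, so these singularities are removable. Moreover, $|\Psi|\le2$ on $E$, $\Psi$ has no zeros off $E$, and $|\Psi|\asymp|\Phi|^k$ wherever $|\Phi|\ge q$.

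Set $W(\zeta)=(\zeta-s)^2\Psi(\zeta)$ and
$$
f(\lambda)=\frac1{2\pi i}\oint_{\Gamma_0}\frac{W(\zeta)-W(\lambda)}{\zeta-\lambda}\,\frac{g(\zeta)}{W(\zeta)}\,d\zeta .
$$
This function is analytic wherever $W$ is, real on the real axis, and continuous in $s$. For $\lambda\in E$, Cauchy's formula gives
$$
g(\lambda)-f(\lambda)=\frac{W(\lambda)}{2\pi i}\oint_{\Gamma_0}\frac{g(\zeta)\,d\zeta}{(\zeta-\lambda)W(\zeta)} .
$$
The set $\Gamma\cup[-\eta,0]$ is at a positive distance from $E$. So (8) and (9) bound this integral by $C\delta_k$, which proves the first estimate.

For $|\lambda|\ge\varrho_1$ and $\zeta\in\Gamma\cup[-\eta,0]$, we have $|\Phi(\zeta)|\le|\Phi(\lambda)|$ and $|\zeta-\lambda|\ge c(1+|\lambda|)$. The difference quotient in the definition of $f$ is then at most $C(1+|\lambda|)|\Phi(\lambda)|^k$. Applying (8) and (9) to that definition proves the second estimate. ∎

## C Proof of Theorem 3.1

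Let $\mu=(a+b)/2$, $\ell=(b-a)/2$ and $T_k^2=k!\,(4b/\ell^2)^k$. Thus $k_*$ is the first $k$ with $T_k\ge T$.

Take $\Omega=\mathbb C$. Then $\Phi+\Phi^{-1}=2(\lambda-\mu)/\ell$. Hence $|\Phi(0)|$ is the number $q$ of Section 3, and
$$
\big|\,|\Phi(\lambda)|^2-4|\lambda-\mu|^2/\ell^2\,\big|\le3.\tag{10}
$$
Apply Lemma B.1 with $G(\lambda)=e^{\lambda-\mu\lambda/b}$, and recall that $M(\lambda)=e^\lambda$.

**Upper bound.** For $s=e^t$, define $U(t,\cdot)$ by applying (5) to $\tilde f=e^{\mu\lambda/b}f$. Its mean is $f/G$, so its bias is at most $C\delta_k(\theta-t)^2$. Integration in polar coordinates gives
$$
\sum_y\tilde f_y^2\,y!\,b^y=\frac1{\pi b}\int_{\mathbb C}|\tilde f|^2e^{-|\lambda|^2/b}=\frac{e^{\mu^2/b}}{\pi b}\int_{\mathbb C}|f|^2e^{-|\lambda-\mu|^2/b},
$$
where the integrals are with respect to area. By Lemma B.1(i), (10) and the maximum principle, for a constant $C_0$ and all $\lambda$,
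$$
|f(\lambda)|^2\le C\delta_k^2(4/\ell^2)^k(|\lambda-\mu|^2+C_0)^{k+1}.
$$
Since $\int_0^\infty(v+C_0)^{k+1}e^{-v/b}dv\le e^{C_0/b}b^{k+2}(k+1)!$, we obtain $B\le C\delta_kT_{k+1}$.

Take $k=k_*-2$. Then $T_{k+1}<T$, so $B/\sqrt n\le C\delta_k\epsilon_\gamma^2$. Also $\delta_k\asymp\delta_{k_*}$. Proposition 4.1 gives the upper bound.

**Lower bound.** Apply (6) to $d\tilde\tau=e^{-\mu\lambda/b}d\tau$. Then $V\le C$ and $|\int\theta\,d\sigma|=|\int g\,d\tau|\ge c\delta_k$. With $u_j=\int(\lambda-\mu)^j\,d\tau$,
$$
\|\sigma\|_{\theta_1}^2\le e^b\iint e^{\lambda\lambda'/b}\,d\tilde\tau(\lambda)\,d\tilde\tau(\lambda')=e^{b-\mu^2/b}\sum_{j\ge0}\frac{u_j^2}{j!\,b^j}.
$$
Expanding the contour in (7) to infinity shows that $u_j=0$ for $j\le k-2$. For $j\ge k-1$, use the circle $|\zeta-\mu|^2=bk/2$. There (10) gives $|\Phi|^{-2k}\le C\{\ell^2/(2bk)\}^k$, and so
$$
u_j^2\le C(\ell^2/4)^k(bk/2)^{j+1-k}.
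$$
After division by $j!\,b^j$, successive bounds have ratio at most $1/2$. The series is therefore controlled by its term $j=k-1$, which gives $\|\sigma\|_{\theta_1}\le C/T_{k-1}$.

Take $k=k_*+1$ and $\mathcal B=\{\hat\gamma=\theta_1\}$. Proposition 5.1 yields $\mathfrak M_n\gtrsim\delta_{k_*}\epsilon_\gamma^2$. Combine this with Lemma A.2. ∎

## D Proof of Theorem 5.1

**Part (a), convergent sum.** The support $S=\{y_0,y_1,\dots\}$ has no finite accumulation point, so each $y_j$ is an atom of $H$. Let $\theta_*$ and $\ell$ be the midpoint and half-length of $\Theta$.

Consider the entire function
$$
\phi(s)=(1-s^2)\Big(\frac{\sinh2s}{2s}\Big)^2 .
$$
It has exponential type $4$, equals $1+O(s^2)$ near $0$, and its only real zeros are $\pm1$. The inequality $\csc^2x\ge x^{-2}+1/3$ gives $|\phi|\le1$ on the imaginary axis. By the Phragmén–Lindelöf principle, $|\phi(s)|\le e^{4|\operatorname{Re}s|}$.

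Choose $N$ so that $|y_j|>|y_0|$ for $j>N$ and $8\sum_{j>N}|y_j|^{-1}<\ell/2$. If $S$ is finite, let $N$ be the last index. Let $\beta\ge0$ be a nonzero smooth function supported within $\ell/4$ of $\theta_*$. Define
$$
\Lambda(s)=(s-y_0)\prod_{j=1}^N(s-y_j)^2\prod_{j>N}\phi(s/y_j)^2\int e^{s\theta}\beta(\theta)\,d\theta .
$$
This function is entire and real on the real axis. For every $p$,
$$
|e^{-s\theta_*}\Lambda(s)|\le C_p(1+|s|)^{-p}e^{3\ell|\operatorname{Re}s|/4}.
$$
By the Paley–Wiener theorem, $\Lambda(s)=\int e^{s\theta}u(\theta)\,d\theta$ for a smooth real $u$ supported in $\Theta$.

Put $d\sigma=e^{\kappa}u\,d\theta$. The function $\Lambda$ has a simple zero at $y_0$ and a multiple zero at every other $y_j$. Therefore
$$
F_\sigma\{y_j\}=H\{y_j\}\Lambda(y_j)=0,\qquad
\int\theta\,d\sigma=\sum_jH\{y_j\}\Lambda'(y_j)=H\{y_0\}\Lambda'(y_0)\ne0 .
$$
Proposition 5.1 with $L=\infty$ gives $\mathfrak M_n\gtrsim\epsilon_\gamma^2$. Now use (3).

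**Part (a), divergent sum.** We first show that the functions $\theta\mapsto\mathbb E_\theta U_0(Y)$, with $U_0$ bounded and compactly supported, are dense in $C^2(\Theta)$. Multiplication by $e^\kappa$ is an automorphism of $C^2(\Theta)$, so we may instead consider the functions $\int U_0(y)e^{\theta y}H(dy)$.

Let a continuous linear functional $\mathcal L$ annihilate all of them, and put $\Lambda(s)=\mathcal L(\theta\mapsto e^{s\theta})$. Then $\Lambda$ is entire and
$$
|\Lambda(s)|\le C(1+|s|)^2e^{C|\operatorname{Re}s|}.
$$
Also $\int U_0\Lambda\,dH=0$ for every $U_0$, so $\Lambda$ vanishes on $S$.

If $S$ has a finite accumulation point, then $\Lambda\equiv0$. Otherwise the sum diverges on one half-line, say the positive one. The function $\Lambda(s)e^{-Cs}(1+s)^{-2}$ is bounded on the right half-plane, and its zeros violate the Blaschke condition. So again $\Lambda\equiv0$. Differentiating at $0$ shows that $\mathcal L$ annihilates all polynomials, hence $\mathcal L=0$. Density follows from the Hahn–Banach theorem.

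Given $\delta>0$, choose $U_0$ so that $e(\theta)=\mathbb E_\theta U_0-\theta$ has $C^2$ norm at most $\delta$. Set
$$
U(t,y)=U_0(y)-e(t)-e'(t)\rho(y,t).
$$
Its bias vanishes at $\theta=t$ together with its first derivative, and has second derivative $O(\delta)$. Proposition 4.1 gives
$$
\mathfrak M_n\le\epsilon_\gamma\epsilon_\alpha+(C\delta+C_\delta/T)\epsilon_\gamma^2.
$$
Since $\delta$ is arbitrary, this proves the stated bound. Taking $\epsilon_\alpha=0$ shows that $\mathfrak M_n\asymp\mathrm{DR}_n+\epsilon_\gamma^2$ fails.

**Part (b), finite information.** Here $H$ has a locally absolutely continuous density $h$. Let $U=-h'/h$ on $\{h>0\}$. The density $f_\theta$ of $F_\theta$ satisfies $f_\theta'=(\theta-U)f_\theta$ almost everywhere.

By hypothesis, $U$ is square integrable under $F_{\theta_0}$ and $F_{\theta_1}$. Since $F_\theta\le C(F_{\theta_0}+F_{\theta_1})$, we have $\sup_\Theta\mathbb E_\theta U^2<\infty$. Both $f_\theta$ and $f_\theta'$ are then integrable, so $\int f_\theta'=0$ and $\mathbb E_\theta U=\theta$. Apply Proposition 4.1 with $\delta=0$, and Lemma A.2.

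**Part (b), infinite information.** Let $t$ be an endpoint of $\Theta$ at which $F_t$ does not have finite Fisher information. Choose a nondegenerate compact interval $I\subset\Theta$ containing $t$ such that $2I-t$ lies in the interior of $\{\kappa<\infty\}$. Then $dF_\theta/dF_t\in L^2(F_t)$ for $\theta\in I$.

Suppose that $|\int\theta\,d\sigma|\le C\|\sigma\|_t$ for all finitely supported $\sigma$ on $I$. The Riesz theorem gives $U\in L^2(F_t)$ with $\mathbb E_\theta U=\theta$ on $I$. Equivalently,
$$
\int(U-t)e^{sy}\,dF_t=s\int e^{sy}\,dF_t\qquad(s\in I-t).
$$
By Cauchy–Schwarz, both sides are analytic in an open vertical strip containing $I-t$. The identity therefore holds for imaginary $s$.

This says that the distributional derivative of the measure $F_t$ is the finite measure $(t-U)F_t$. Hence $F_t$ has a density $f_t$ of bounded variation. Its derivative $(t-U)f_t$ is an integrable function, so $f_t$ is absolutely continuous. Its Fisher information is $\mathbb E_t(U-t)^2<\infty$, a contradiction.

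Consequently, for every $L<\infty$ there is a $\sigma$ with $\int\theta\,d\sigma=1$ and $\|\sigma\|_t\le1/L$. Proposition 5.1 with $\mathcal B=\{\hat\gamma=t\}$ gives $\liminf_{T\to\infty}\sqrt n\,\mathfrak M_n\ge cL$. Let $L\to\infty$. ∎

## E Proof of Theorem 5.2

Apply Lemma B.1 with $\varrho=\sqrt{bR}$ and $G=M$. The function $\log|\Phi|/\log K$ is harmonic, with boundary values $0$ on $E$ and $1$ on the circle. Hence $q=K^\omega$.

Define $U(t,\cdot)$ from $f$ by (5), with $s=e^t$, and define $\sigma$ from $\tau$ by (6). The bias of $U$ is at most $C\delta_k(\theta-t)^2$. Also $V\le C$ and $|\int\theta\,d\sigma|\ge c\delta_k$. With $T_k=k^{(1-r)/2}K^k$, we claim that
$$
\sum_yf_y^2\varrho^{2y}(1+y)^{1-r}\lesssim\delta_k^2T_k^2,\qquad
\sum_y\tau_y^2\varrho^{-2y}(1+y)^{r-1}\lesssim T_k^{-2}.\tag{11}
$$

**Proof of (11).** There are constants $K_1<K<K_2\le K_3$ such that $1<|\Phi|\le K_1$ on $|\lambda|=\varrho_1$ and $K_2\le|\Phi|\le K_3$ on $|\lambda|=\varrho_2$. Cauchy's estimates and (7), applied on these two circles, give
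$$
|f_y|\varrho^y\lesssim\delta_k\min\{K_1^k(\varrho/\varrho_1)^y,\ K_3^k(\varrho/\varrho_2)^y\},
$$
$$
|\tau_y|\varrho^{-y}\lesssim\min\{K_2^{-k}(\varrho_2/\varrho)^y,\ (\varrho_1/\varrho)^y\}.
$$
Use the first entries for $y\le c_1k$ and the second for $y\ge c_2k$, with $c_1$ small and $c_2$ large. These ranges contribute $O(e^{-ck})$ times the right sides of (11).

In the remaining range, $1+y\asymp k$. By (7), the $\tau_y$ are Laurent coefficients of $\Phi^{-k}$. Parseval's identity on $|\lambda|=\varrho$, where $|\Phi|=K$, gives
$$
\sum_y f_y^2\varrho^{2y}\lesssim\delta_k^2K^{2k},\qquad \sum_y\tau_y^2\varrho^{-2y}\lesssim K^{-2k}.
$$
This proves (11).

**The rate.** By the assumption on $h_y$, (11) gives $B\lesssim\delta_kT_k$ and $\|\sigma\|_{\theta_1}\lesssim1/T_k$. Propositions 4.1 and 5.1 yield
$$
\delta_k\min\{\epsilon_\gamma^2,\ T_k/\sqrt n\}\ \lesssim\ \mathfrak M_n\ \lesssim\ \mathrm{DR}_n+\delta_k(\epsilon_\gamma^2+T_k/\sqrt n).
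$$
Since $T_{k+1}/T_k\to K\in(1,\infty)$, we can choose $k$ with $T_k\asymp T$. Then $k\asymp\log T$ and
$$
\delta_k=K^{-k\omega}/k\asymp T^{-\omega}(\log T)^{-1-\omega(r-1)/2}.
$$
Together with Lemma A.2, this proves the rate.

**The exponent.** On $\Omega\setminus E$, take the branch of $\sqrt p$ that is positive at $0$. The form $d\lambda/\sqrt{p(\lambda)}$ is purely imaginary along $E$, where $p\le0$. It is also purely imaginary along the circle, where $p(\lambda)=\lambda^2|\lambda-a|^2|\lambda-b|^2/(ab)$.

Thus $\operatorname{Re}\int_\lambda^a d\zeta/\sqrt{p(\zeta)}$ is single-valued and harmonic, vanishes on $E$, and is constant on the circle. Dividing its value at $0$ by its value at $-\varrho$ gives (4).

The ratio (4) is continuous in $a$ and is $O(\sqrt a)$ as $a\to0$. As $a\to b$, both integrals diverge while their difference stays bounded, so the ratio tends to $1$. ∎

## F Proof of Theorem 5.3

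Propositions 4.1 and 5.1 and Lemma A.2 do not use a lower endpoint of $\Theta$. The bound (3) also remains valid, because $\kappa(\theta)=\log M(e^\theta)$ has bounded derivatives on $(-\infty,\theta_1]$.

**Upper bound.** Fix a smooth $\phi$ with values in $[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. For a large integer $N$, let
$$
g_N(\lambda)=\phi(N\lambda)M(\lambda)\log\lambda .
$$
Then $|g_N'''|\le CN^4$ on $[0,b]$. By Jackson's theorem, some polynomial of degree at most $N^5$ is within $C/N$ of $g_N''$ on $[0,b]$. Integrate it twice, matching the value and derivative of $g_N$ at $s=e^t$. The result is a polynomial $f$ with
$$
|f(\lambda)-g_N(\lambda)|\le C(\lambda-s)^2/N\le C(\theta-t)^2/N .
$$
Since $|t|\le A$, we also have
$$
|g_N(\lambda)/M(\lambda)-\theta|\le|\theta|\,1\{\theta\le\log(2/N)\}\le C(\theta-t)^2/\log N .
$$
The statistic in (5) therefore has $\delta\le C/\log N$.

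The polynomial $f$ is $O(\log N)$ on $[0,b]$ and has degree at most $N^5+2$. Bernstein's growth inequality and Cauchy's estimate bound its coefficients by $e^{CN^5}$. The assumption on $h_y$ then gives $|U|\le\exp(N^{C'})$ for a constant $C'$.

Take $N=\lfloor(\tfrac12\log T)^{1/C'}\rfloor$. Then $\delta\lesssim1/\log\log T$ and $B/\sqrt n\le\epsilon_\gamma^2/\sqrt T$. Apply Proposition 4.1.

**Lower bound.** Let $\beta=\inf_ze^{\hat\gamma(z)}\in[e^{-A},b]$ and $k\ge2$. Let $x_0,\dots,x_k$ be the extremal points of the degree-$k$ Chebyshev polynomial of $[\beta k^{-2},\beta]$, with Lagrange basis $l_0,\dots,l_k$. For a constant $p>2$, put $x_*=\beta k^{-p}$ and define $\tau$ by
$$
\int f\,d\tau=f(x_*)-\sum_{j=0}^kl_j(x_*)f(x_j).
$$
The point $x_*$ lies outside the interval, so the numbers $l_j(x_*)$ alternate in sign. Hence $\sum_j|l_j(x_*)|$ is the modulus of the Chebyshev polynomial at $x_*$. This is at most its modulus at $0$, which is at most $\cosh(2k/\sqrt{k^2-1})\le6$.

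Consequently $\tau_y=0$ for $y\le k$, and $|\tau_y|\le7\beta^y$ for all $y$. The number $\beta$ is below the radius of convergence of $M$. So for every $t$ in the range of $\hat\gamma$, (6) gives
$$
\|\sigma\|_t^2\le C\sum_{y>k}h_y\beta^y\le Ce^{-ck}.
$$
Moreover, for a sufficiently large fixed $p$ and all large $k$,
$$
\Big|\int\theta\,d\sigma\Big|\ge\{h_0p-12M(b)\}\log k-C\ge\log k,\qquad \int(1+\theta^2)\,d|\sigma|\le C\log^2k .
$$
Choose $k=\lceil C_1\log T\rceil$ with $C_1$ large enough that $\|\sigma\|_t\le1/T$. Proposition 5.1, with $\mathcal B$ the whole covariate space, gives
$$
\mathfrak M_n\gtrsim\frac{\epsilon_\gamma^2}{\log k}\asymp\frac{\epsilon_\gamma^2}{\log\log T}.
$$
Lemma A.2 completes the proof. ∎
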